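# STARVATION-FREE LEARNING OF INDEPENDENT FEATURES: FROM ARBITRARY FUSION TO A CLASSIFICATION OF BATCH LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shortcut feature can use up the error signal that a causal feature needs in order to be learned. We determine when the loss function alone can prevent this. In our setting, two features that are independent given the class are merged by any fixed operation with a neutral element and passed through any fixed head. The loss is any function of the outputs and class labels of a finite batch. We call it *starvation-free* if every change to either feature that lowers the expected loss in isolation also lowers it when the other feature is present, whatever that feature's distribution. Our **Starvation Rigidity Theorem** classifies these losses without assuming continuity, convexity, commutativity or associativity. Up to a monotone polynomial, the expected loss is a product of exponential moments or a generalized cumulant. A nonconstant one exists if and only if some nonconstant function of the output is exactly additive in the two features. Every other nonconstant objective either has a preference reversed by arbitrarily rare shortcuts or can be made blind to one feature. For smooth subnetworks with disjoint parameters, population gradient flow on either basic family moves the causal subnetwork along the path of shortcut-ablated training under the same loss. For cumulants the speed is also the same. No group labels are needed.

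## 1 INTRODUCTION

When two features both predict a label, a network often learns the easier one and neglects the other. A bird classifier that has learned to recognize water has little error left from which to learn the shape of a beak. This effect is called *gradient starvation* (Tachet et al., 2018; Pezeshki et al., 2021). Anonymous (2026) quantify it along the training trajectory and propose Farsighted Signal Optimization (FSO), which supplies the causal subnetwork with the gradient it would receive if the shortcut were absent. FSO must be told which subnetwork is the shortcut, and its variant GAP-FSO needs group labels. Both analyses assume that the subnetworks add at the output. That work leaves open whether one can dispense with the annotations, and whether guarantees extend to entangled representations.

Both questions lead to one problem: **for which architectures and losses is an independent shortcut unable to starve a causal feature?** We solve it for all losses computed from a finite batch of outputs and class labels, and for every fixed way of merging two features in which a feature can be absent.

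The proof is algebraic. A loss that cannot starve must obey a composition law, as a determinant does. That law forces the merging operation to behave, as far as the loss can see, like multiplication in an alternative algebra. Positivity of probabilities then removes matrix and octonion multiplication, and two families remain.

For class-conditionally independent features, with protection required for both of them, our contributions are as follows.

- **Classification.** We find all starvation-free batch objectives. Every other nonconstant objective suffers a reversal under arbitrarily rare shortcuts or a total loss of signal (Theorem 3.1).
- **Additivity is necessary.** A nonconstant starvation-free objective exists exactly when the output determines a nonzero additive quantity. On top of a summed hidden layer, a scalar head with two non-parallel gradients already admits none (Proposition 3.4).
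- **Counterfactual gradients without group labels.** For smooth subnetworks with disjoint parameters, the two families give the ablated population gradient, exactly or up to a positive scalar (Propositions 4.1 and 4.2).

Section 2 sets up the model, Section 3 states the classification, and Section 4 turns to training dynamics. Sections 5 and 6 discuss scope and conclude. Related work and all proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 SUBNETWORKS, FUSION AND HEAD

Labels $y$ lie in a finite set $\mathcal Y$. A causal subnetwork and a shortcut subnetwork produce representations $u_c,u_f$ in a set $Z$. A *fusion* $\circ:Z\times Z\to Z$ merges them into $z=u_c\circ u_f$. A *head* $o$, which may be any function on $Z$, produces the output $o(z)$.

**Assumption 2.1 (Ablation & Independence).** ***(H1)*** Some $e\in Z$ represents an absent feature: $u\circ e=e\circ u=u$ for all $u$. ***(H2)*** Given $y$, the representations $u_c$ and $u_f$ are independent.

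This assumption is in force throughout. Adding logits is the case $Z=\mathbb R^m$, $\circ=+$, $o=\mathrm{id}$. In an ordinary multilayer network, $z=W_cx_c+W_fx_f$ is the first preactivation and $o$ is the rest of the network. Other examples are max pooling of nonnegative activations, bilinear interactions $u+u'+B(u,u')$, and concatenation of token sequences.

A *state* $P=(P_y)_{y\in\mathcal Y}$ lists the class-conditional laws of a representation. Let $\mathcal P$ be the set of finitely supported states. If $u_c$ and $u_f$ have states $P$ and $Q$, we write $PQ$ for the state of $u_c\circ u_f$. The state concentrated at $e$ is denoted by $1$. The *frequency* of $Q$ is $\max_yQ_y(Z\setminus\{e\})$.

### 2.2 BATCH OBJECTIVES AND STARVATION

A *batch objective* is a function

$$L(P)=\mathbb E\,\ell\big((o(z_1),y_1),\dots,(o(z_b),y_b)\big).\tag{1}$$

Here $b$ is any finite batch size and $\ell$ is any real function. The label vector has a fixed law, and given the labels the $z_i\sim P_{y_i}$ are independent. This covers per-example losses, ranking and contrastive losses, losses on the worst part of a batch, and penalties on batch statistics. Joint training minimizes $L(PQ)$, and ablated training minimizes $L(P)$.

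**Definition 2.2 (Starvation-Free Objective).** $L$ is *starvation-free* if, for all $P,P',Q\in\mathcal P$,

$$L(P)<L(P')\quad\Longrightarrow\quad L(PQ)<L(P'Q)\ \text{ and }\ L(QP)<L(QP').$$

Both slots are protected because the learner does not know which feature is causal. We single out two ways in which the definition can fail.

- $Q$ *reverses* $L$ if some $P,P'$ satisfy $L(P)<L(P')$ but $L(PQ)>L(P'Q)$ or $L(QP)>L(QP')$.
- $Q$ *blacks out* $L$ if $P\mapsto L(PQ)$ or $P\mapsto L(QP)$ is constant.

## 3 STARVATION RIGIDITY THEOREM

Section 3.1 gives the classification, and Section 3.2 applies it to common losses and architectures.

### 3.1 THE CLASSIFICATION

An *additive readout* is a map $\psi:Z\to\mathbb R$ that depends on $z$ only through $o(z)$ and satisfies $\psi(u\circ u')=\psi(u)+\psi(u')$.

**Exponential type.** Given additive readouts $\psi_1,\dots,\psi_n$ and classes $y_1,\dots,y_n$, set

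$$R(P)=\prod_{j=1}^n\mathbb E_{z\sim P_{y_j}}\exp\psi_j(z).\tag{2}$$

**Cumulant type.** An algebra is *alternative* if $a(aa')=a^2a'$ and $(a'a)a=a'a^2$ for all $a,a'$. Every associative algebra is alternative. Take

- a real alternative algebra $\mathcal N$ in which $a^{n+1}=0$ for all $a$;
- a linear map $T:\mathcal N\to\mathbb R$ with $T(aa')=T(a'a)$;
- maps $r_y:Z\to\mathcal N$ that depend only on $o(z)$ and satisfy

$$r_y(u\circ u')=r_y(u)+r_y(u')+r_y(u)r_y(u').\tag{3}$$

With $\log(1+a)=\sum_{k=1}^n(-1)^{k-1}a^k/k$, set

$$R(P)=\sum_yT\big(\log(1+\mathbb E_{P_y}r_y)\big).\tag{4}$$

Means and variances of additive readouts are the simplest examples.

**Theorem 3.1 (Starvation Rigidity).** *Under Assumption 2.1, the following are equivalent for a nonconstant batch objective $L$.*

*(i) $L$ is starvation-free.*

*(ii) No state blacks out $L$, and for some $t>0$ no state of frequency at most $t$ reverses $L$.*

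*(iii) $L=\alpha(R)$, where $R$ has exponential or cumulant type and $\alpha$ is a polynomial that is strictly monotone on $R(\mathcal P)$.*

*In (iii) one can take $n\deg\alpha\le b$. Moreover, a fusion and head admit a nonconstant starvation-free batch objective if and only if they admit a nonzero additive readout.*

Condition (ii) asks very little: the loss must withstand very rare shortcuts and never become completely blind. The theorem says that this already determines its form. It also shows that the additive output assumed by Anonymous (2026) reflects a real obstruction. No choice of batch loss protects both features unless some nonconstant function of the output is additive.

**Corollary 3.2 (Commutative Fusion).** *If $\circ$ is commutative, a cumulant-type $R$ in (iii) can be taken to be a linear combination of class-conditional joint cumulants of additive readouts. Their orders are at most $b$, and finitely many terms are nonzero at each state.*

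Without commutativity, ordinary cumulants are not enough. Take one class, $Z=\mathbb R^3\times\mathbb R^3$, $o=\mathrm{id}$ and

$$(g,h)\circ(g',h')=(g+g',\ h+h'+g\times g').$$

Since $(g+g')\cdot(g\times g')=0$, the objective $R=\operatorname{tr}\operatorname{Cov}(g,h)$ satisfies $R(PQ)=R(P)+R(Q)$. However, every $(0,h)$ is a commutator in this group, so additive readouts do not depend on $h$.

### 3.2 LOSS- AND ARCHITECTURE-DEPENDENT FAILURE REGIMES

**Corollary 3.3 (Per-Example Losses).** *Let $L(P)=\sum_y\pi_y\mathbb E_{P_y}\ell(o(z),y)$ with all $\pi_y>0$, and suppose $L$ depends on at least two of the laws $P_y$. Then $L$ is starvation-free if and only if each $\ell(o(\cdot),y)$ is an additive readout plus a constant.*

On summed logits, this excludes squared loss and cross-entropy, with or without a positive quadratic logit penalty. Among measurable losses it leaves only affine ones, such as the unhinged loss of van Rooyen et al. (2015). Any other remedy within (1) must couple the examples in a batch.

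Some architectures admit no remedy. Since $\psi(u\circ u)=2\psi(u)$, there is no nonzero additive readout when $Z$ is finite, or when $u\circ u=u$ as in max pooling. Under concatenation, the output must determine a weighted token count. For nonlinear heads we can also say which failure occurs.

**Proposition 3.4 (Reversal under Nonlinear Heads).** *Let $Z=\mathbb R^m$, $\circ=+$ and $o:\mathbb R^m\to\mathbb R^C$. Suppose $o$ is $C^1$ with constant rank near each of $z_1,\dots,z_k$, and the kernels of $Do(z_i)$ together span $\mathbb R^m$. Then every nonconstant batch objective is reversed by states of arbitrarily small frequency, all supported in one finite set.*

For a scalar head, it suffices to have two points near which $o$ is $C^1$ and at which its gradients are linearly independent. This includes any ReLU head with two linear regions of non-parallel slope.

## 4 COUNTERFACTUAL GRADIENTS WITHOUT GROUP LABELS

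### 4.1 FROM PREFERENCES TO TRAJECTORIES

Let the two subnetworks have disjoint parameters $\theta_c,\theta_f$ and finitely supported inputs.

**Proposition 4.1 (Oracle Path or Permanent Trapping).** *Let $Z=\mathbb R^m$ and let $L$ be a nonconstant batch objective. Suppose that the fusion, the batch loss as a function of $(z_1,\dots,z_b)$, and the subnetworks as functions of their parameters are $C^2$.*

*(a) If $L$ has cumulant type, then $\nabla_{\theta_c}L(PQ)=\nabla_{\theta_c}L(P)$. If $L$ has exponential type, then $\nabla_{\theta_c}L(PQ)=L(Q)\nabla_{\theta_c}L(P)$. From a common initialization, and for as long as the joint gradient flow exists, we have respectively*

$$\theta_c(t)=\theta_c^{\rm abl}(t),\qquad\qquad\theta_c(t)=\theta_c^{\rm abl}\Big(\int_0^tL(Q_s)\,ds\Big),$$

*where $Q_s$ is the shortcut's state at time $s$.*

*(b) Suppose $L$ is not a polynomial in an objective of either type. This always holds if there is no nonzero additive readout. Then there are a frozen shortcut and a causal subnetwork with one parameter $\theta$, placed in one of the two slots, with the following property. Starting from $\theta=0$, the ablated flow moves into $\theta<0$, while the joint flow never leaves $\theta\ge0$.*

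In (a), the causal path does not depend on the size, depth or learning speed of the shortcut subnetwork. The loss sees only the fused output, so it does not need to know the split.

### 4.2 REPAIRING SQUARED LOSS AND CROSS-ENTROPY

Let $y\in\{\pm1\}$ and $z=u_c+u_f\in\mathbb R$. A subscript $y$ denotes conditioning on the class. Consider

$$L_{\rm var}=\sum_y\Big(-y\,\mathbb E_yz+\tfrac12\operatorname{Var}_yz\Big),\qquad L_{\exp}=\mathbb E_+\exp(-z/2)\cdot\mathbb E_-\exp(z/2).$$

The first is a form of Fisher's (1936) criterion. Class-balanced squared loss $\sum_y\frac12\mathbb E_y(z-y)^2$ equals $L_{\rm var}+\frac12\sum_y(\mathbb E_yz)^2+1$, so all of its feature competition comes from the squared class means. The second is the pairwise loss of RankBoost (Freund et al., 2003).

**Proposition 4.2 (Two Starvation-Free Losses).** *$L_{\rm var}$ has cumulant type and $L_{\exp}$ has exponential type. Suppose the two subnetworks have inputs that are independent given $y$.*

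*(a) Estimate $L_{\rm var}$ by sample means and unbiased sample variances, using $k\ge2$ examples per class. The joint batch gradient for $\theta_c$ equals the ablated batch gradient plus a term $\xi$. Given the causal inputs, $\xi$ has mean zero, and*

$$\mathbb E\|\xi\|^2=\frac1{k-1}\sum_y\operatorname{Var}_y(u_f)\,\operatorname{tr}\operatorname{Cov}_y(\nabla_{\theta_c}u_c).$$

*(b) If the shortcut subnetwork reads a binary cue that agrees with the label with probability $p$ in each class, then $L_{\exp}(Q)\ge4p(1-p)$ for all $\theta_f$.*

A perfectly aligned shortcut has $\operatorname{Var}_y(u_f)=0$, so under $L_{\rm var}$ the causal update equals the ablated update on every batch. This is the regime in which Anonymous (2026, Proposition 3.2) prove permanent trapping under squared loss. For $0<p<1$, part (b) bounds the slowdown under $L_{\exp}$ by $1/(4p(1-p))$, however fast the shortcut learns.

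## 5 DISCUSSION

**RQ1: Can the Conditions of Theorem 3.1 Be Weakened?** The blackout clause is needed. Take one class and let fusion be multiplication of square matrices. The objective $(\det\mathbb Ez)^2$ is multiplicative and never reversed, yet there is no nonzero additive readout.

Both slots are also needed. On $(0,\infty)\times\mathbb R$, take the gating operation $(g,h)\circ(g',h')=(gg',g'h+h')$ with output $h$. Then $\mathbb Eh$ protects the first slot. An additive readout would satisfy both $\psi(2h)=\psi(h)$ and $\psi(2h)=2\psi(h)$, so it must vanish.

**RQ2: What Does the Theorem Not Provide?** A starvation-free loss protects the causal subnetwork, but the shortcut is learned as well. Removing it from the prediction takes a further step, such as last-layer retraining (Kirichenko et al., 2023). Our oracle is ablated training under the same loss, and we do not claim that it generalizes as well as ablated cross-entropy training.

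A cumulant objective with $L(P)<L(1)$ for some $P$ is unbounded below, because independent copies of a useful feature keep lowering it. Bounded outputs or weight decay may therefore be needed. Weight decay preserves the cumulant identity in Proposition 4.1(a).

The negative results concern protection for all states at a fixed head. They do not rule out approximate or data-specific remedies, methods that use group labels, or updates that are not gradients of a batch loss. We report no experiments.

## 6 CONCLUSION

For class-conditionally independent features and a fixed fusion and head, we have found every batch objective that protects both features from starvation. Such objectives require an additive readout, and they are monotone polynomials in exponential products or cumulants. In smooth models, the first family preserves the ablated path and the second also preserves its speed. Approximate additivity and dependent features are natural next questions.

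## A RELATED WORK

**Starvation and its remedies.** Pezeshki et al. (2021) decouple features in a linearized network through a logit penalty, and Puli et al. (2023) design losses that control margins. Qiu et al. (2024) and LaBonte & Muthukumar (2026) analyze how a spurious feature slows a core feature in two-layer networks. Huang et al. (2022) prove a similar competition between modalities. Like Anonymous (2026), these works study particular losses and architectures.

**Additive statistics.** The characterization of cumulants by additivity goes back to Thiele. Mattner (1999) proves it for continuous functionals of real laws with all moments. Mu et al. (2024) represent monotone additive statistics of bounded real variables through the cumulant generating function. Their stationarity axiom is the closest precursor of Definition 2.2. These results concern addition on the real line. They allow functionals that no finite batch computes, so Theorem 3.1 does not contain them.

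**Composition laws.** Schafer (1963) and McCrimmon (1967) show that a unital algebra of characteristic zero with a nondegenerate multiplicative form is alternative, and they classify such forms. Lemma C.3 adapts their trace-form method to cover degenerate forms and additive polynomials together. Logarithms of noncommutative expectations occur in signature cumulants (Bonnier & Oberhauser, 2020). Xu et al. (2019) use multiplicativity of the determinant to resist label noise.

**This work.** The two losses of Section 4.2 are classical. What is new, to our knowledge, is the converse for arbitrary fusion: the derivation of a composition law from rare shortcuts, its solution on probability laws, and the necessity of an additive readout.

## B NOTATION AND CITED RESULTS

Extend $\circ$ bilinearly to finitely supported signed measures on $Z$. Let $I$ be the space of $\mathcal Y$-tuples of such measures, each of total mass zero, with componentwise product. Let $A=\mathbb R1\oplus I$, and let $\varepsilon:A\to\mathbb R$ be the coefficient of $1$. Then $A$ is a unital algebra, possibly nonassociative, and $\varepsilon$ is multiplicative. The set $\mathcal P\subset1+I$ is convex and closed under products.

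Let $d_y(u)\in I$ equal $\delta_u-\delta_e$ in class $y$ and zero elsewhere. These elements span $I$ and satisfy (3). Products across different classes vanish, and $P=1+\sum_y\mathbb E_{P_y}d_y$.

For finite $S\ni e$, let $I_S$ be the part of $I$ supported in $S$. A function is *polynomial of degree at most $n$* if it is so on every finite-dimensional affine subspace. Formula (1) extends $L$ to a polynomial of degree at most $b$ on $1+I$. States have nonempty interior in each $1+I_S$, so polynomial identities for states extend to $1+I$.

We use five classical results.

- **(F1) Lüroth–Gordan–Noether** (Schinzel, 2000, Chapter 1). For each nonconstant real polynomial $L$ in finitely many variables, there is a polynomial $R$ such that the polynomials algebraic over $\mathbb R(L)$ are exactly the elements of $\mathbb R[R]$. By the Jacobian criterion, a polynomial $K$ is algebraic over $\mathbb R(L)$ exactly when $DK$ and $DL$ are everywhere linearly dependent.
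- **(F2) Artin** (Zhevlakov et al., 1982, Chapter 2). Any two elements of an alternative algebra generate an associative subalgebra.
- **(F3) Zhevlakov** (ibid., Chapter 6). A real alternative algebra $\mathcal N$ satisfying an identity $a^k=0$ is solvable. In particular, $\mathcal N\ne0$ implies $\mathcal N^2\ne\mathcal N$.
- **(F4) Kaplansky (1946), Levitzki (1946).** A finitely generated real associative algebra whose elements are algebraic of bounded degree is finite-dimensional.
- **(F5) Burnside.** An irreducible unital representation of a complex associative algebra on $\mathbb C^d$ has image $M_d(\mathbb C)$.

A commutative real alternative algebra is associative. Indeed, its associator $(xv)w-x(vw)$ is alternating, and commutativity makes the sum of its three cyclic shifts zero.

## C PROOFS

### C.1 BOTH FAMILIES ARE STARVATION-FREE

Expressions (2) and (4), and polynomials in them, are batch objectives: use a separate example for each expectation in a product. For (2), independence gives $R(PQ)=R(P)R(Q)>0$.

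For (4), fix $y$ and put $a=\mathbb E_{P_y}r_y$ and $a'=\mathbb E_{Q_y}r_y$. By (3) and independence, the fused expectation is $a+a'+aa'$. By (F2) we may compute in an associative algebra with a unit adjoined. For a polynomial path $m(t)$ in its nil part, the trace property and $m^{n+1}=0$ give

$$\tfrac d{dt}T(\log(1+m))=\tfrac d{dt}\sum_{k=1}^{n+1}\tfrac{(-1)^{k-1}}kT(m^k)=T\big((1+m)^{-1}\dot m\big).$$

Take $1+m(t)=(1+a)(1+ta')$. The right side becomes $T((1+ta')^{-1}a')$, which is the derivative of $T(\log(1+ta'))$. Integrating over $[0,1]$ and summing over $y$ gives $R(PQ)=R(P)+R(Q)$.

In both families, $R(PQ)=R(QP)$ is a strictly increasing function of $R(P)$. This proves (iii)$\Rightarrow$(i). □

### C.2 FROM RARE SHORTCUTS TO A COMPOSITION LAW

Call $L$ *parallel* if, for every state $Q$ and finite $S\ni e$, the differentials of $L$ and $x\mapsto L(xQ)$ are linearly dependent throughout $1+I_S$, and the same holds for $x\mapsto L(Qx)$.

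**Lemma C.1.** *If $L$ is not parallel, it is reversed by states of arbitrarily small frequency supported in one finite set.*

*Proof.* By symmetry, suppose the condition fails for $K(x)=L(xQ)$. Enlarge $S$ to contain the support of $Q$. Some $2\times2$ minor of $(DL,DK)$ is then a nonzero polynomial in $(x,Q)\in(1+I_S)^2$.

For $t>0$, consider pairs of states $(P,Q)$ with full support in $S$ and with $Q$ of frequency below $t$. They form a nonempty open set, so the minor is nonzero at one of them. Choose $v\in I_S$ with $DL_P(v)>0>DK_P(v)$. For small $s>0$, the states $P$ and $P'=P+sv$ exhibit a reversal. □

**Lemma C.2.** *Let $L$ be nonconstant and parallel. Then $L=\alpha(R)$ for a univariate polynomial $\alpha$ and a polynomial $R$ on $1+I$ of degree $n\ge1$. Here $R(1)=0$ and, for some $\kappa\in\mathbb R$,*

$$R(xv)=R(x)+R(v)+\kappa R(x)R(v)\qquad(x,v\in1+I).\tag{5}$$

*If no state blacks out $L$, then $1+\kappa R>0$ on $\mathcal P$.*

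*Proof.* **Step 1: A Common Generator.** Consider the finite sets $S$ on which $L$ attains its full degree. On each, (F1) gives a generator $R_S$ with $L=\alpha_S(R_S)$. If $S\subset S'$, restricting $L$ to $1+I_S$ preserves its degree, so restricting $R_{S'}$ preserves its degree too. This restriction lies in $\mathbb R[R_S]$. Hence $\deg R_S\le\deg R_{S'}\le b$.

Choose $S_1$ maximizing $n=\deg R_{S_1}$, and normalize $R_{S_1}(1)=0$. For $S\supset S_1$, the restriction of $R_S$ to $1+I_{S_1}$ is a nonconstant affine function of $R_{S_1}$. Normalize $R_S$ so that this restriction equals $R_{S_1}$. For $S_1\subset S\subset S'$, the restriction of $R_{S'}$ is then affine in $R_S$ and agrees with it on $1+I_{S_1}$, so it equals $R_S$. The $R_S$ therefore define one polynomial $R$ of degree $n$, and $L=\alpha_{S_1}(R)$.

**Step 2: Comparing Degrees.** Fix $Q$. On every $1+I_S$ with $S\supset S_1$, parallelism makes $\alpha(R(xQ))$ algebraic over $\mathbb R(L)$. Hence $R(xQ)$ is algebraic over $\mathbb R(L)$, and so it is a polynomial in $R(x)$. Its degree in $x$ is at most $n$, so it is affine in $R(x)$. The coefficients are determined on $1+I_{S_1}$. Evaluating at $x=1$, and repeating the argument for the other slot, gives

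$$R(PQ)=c(Q)R(P)+R(Q)=c'(P)R(Q)+R(P).$$

Fix $P$ with $R(P)\ne0$ and put $\kappa=(c'(P)-1)/R(P)$. Then $c(Q)=1+\kappa R(Q)$, which proves (5).

If $c(Q)=0$, then $Q$ blacks out $L$. If this never happens, $c>0$ on $\mathcal P$, because $c(1)=1$ and $\mathcal P$ is convex. □

### C.3 THE COMPOSITION LAW FORCES AN ALTERNATIVE ALGEBRA

Keep the setting of Lemma C.2. If $\kappa=0$, let $f(x)=R(x/\varepsilon(x))$. If $\kappa\ne0$, let $f=\log N$, where

$$N(x)=\varepsilon(x)^n\big(1+\kappa R(x/\varepsilon(x))\big).$$

The function $N$ extends to a homogeneous polynomial of degree $n$ on $A$, with $N(1)=1$ and $N(xv)=N(x)N(v)$.

In both cases, $f$ is analytic near $1$ on finite-dimensional subspaces and satisfies $f(xv)=f(x)+f(v)$ there. Put

$$f_k=D^kf(1),\qquad T=f_1,\qquad\mathcal J=\{x\in A:T(xv)=0\text{ for all }v\in A\}.$$

**Lemma C.3.** *The set $\mathcal J$ is an ideal, and $\bar A=A/\mathcal J$ is alternative. All $f_k$ descend to $\bar A$, as does $N$ when $\kappa\ne0$. On $\bar A$ we have $T(xv)=T(vx)$ and, for small $t$,*

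$$Df_{1+tx}(v)=\sum_{k\ge0}(-t)^kT(x^kv),\qquad f(1+tx)=\sum_{k\ge1}\frac{(-1)^{k-1}t^k}kT(x^k).\tag{6}$$

*The images $r_y(u)$ of $d_y(u)$ in $\bar A$ satisfy (3), depend only on $o(u)$, and are not all zero.*

*Proof.* **Step 1: Trace Identities.** Differentiating $f(x(1+tv))=f(x)+f(1+tv)$ at $t=0$ gives $Df_x(xv)=T(v)$. Differentiating this $k\ge1$ times at $x=1$ gives

$$f_{k+1}(x_1,\dots,x_k,v)=-\sum_{i=1}^kf_k(x_1,\dots,x_iv,\dots,x_k).\tag{7}$$

Thus $f_2(x,v)=-T(xv)$, and symmetry of $f_2$ gives $T(xv)=T(vx)$.

The two bracketings of the product of $1+rx$, $1+sv$ and $1+tw$ have the same value of $f$. They differ by $rst\,((xv)w-x(vw))$. Comparing coefficients of $rst$ gives $T((xv)w)=T(x(vw))$.

These two identities show that $\mathcal J$ is a two-sided ideal. Since $T$ vanishes on $\mathcal J$, induction in (7) shows that $f_k$ vanishes whenever one argument lies in $\mathcal J$. Hence the $f_k$ descend. When $\kappa\ne0$, the polynomial $N$ is invariant under translation by $\mathcal J$ near $1$, and therefore everywhere.

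**Step 2: Alternativity.** Equation (7) gives

$$f_3(x,v,w)=T(x(vw+wv)),\qquad\tfrac12f_4(x,x,v,w)=-f_3(x,v,xw)-T(x^2(vw)).$$

Differentiating $f(Xx')=f(X)+f(x')$ twice at $x'=1$ gives $D^2f_X(Xv,Xw)=f_2(v,w)$. Put $X=1+tx$ and take the coefficient of $t^2$:

$$\tfrac12f_4(x,x,v,w)+f_3(x,xv,w)+f_3(x,v,xw)+f_2(xv,xw)=0.$$

Substituting the formulas above, with $f_3(x,xv,w)=T((xv)(xw+wx))$, leaves

$$T((xv)(wx))=T(x^2(vw)).$$

By Step 1, this says $T\big((x(xv)-x^2v)w\big)=0$ for all $w$. Hence $x(xv)=x^2v$ in $\bar A$. The opposite algebra has the same $f$, $T$ and $\mathcal J$, so also $(vx)x=vx^2$.

By (7) and (F2), $f_{k+1}(x,\dots,x,v)=(-1)^kk!\,T(x^kv)$. This proves (6).

**Step 3: Dependence on the Output.** Suppose $o(u)=o(u')$, and let $w=d_y(u)-d_y(u')$. By (1), $L(x+tw)$ is constant in $t$ for all $x\in1+I$. Since $\alpha$ is nonconstant, so is $R(x+tw)$ constant in $t$. As $\varepsilon(w)=0$, the function $f$ is invariant in direction $w$. Thus $T(wv)=-f_2(w,v)=0$ for all $v$, which means $r_y(u)=r_y(u')$.

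Equation (3) is inherited from $d_y$. If every $r_y$ vanished, then $I\subset\mathcal J$, and $R$ would be constant. □

### C.4 THE ADDITIVE CASE

**Lemma C.4.** *If $\kappa=0$, then $R$ has cumulant type and a nonzero additive readout exists.*

*Proof.* Let $\mathcal N\ne0$ be the image of $I$ in $\bar A$. On $1+I$ we have $f=R$, which has degree $n$. For $x\in I$ and $v\in A$ we have $xv\in I$, so

$$0=f_{n+1}(x,\dots,x,xv)=(-1)^nn!\,T(x^{n+1}v).$$

Therefore $a^{n+1}=0$ for all $a\in\mathcal N$. By (6), $R(1+x)=T(\log(1+\bar x))$, where $\bar x$ is the image of $x$. Products across classes vanish, so this is (4).

By (F3), some nonzero linear functional $\lambda$ on $\mathcal N$ vanishes on $\mathcal N^2$. By (3), each map $u\mapsto\lambda(r_y(u))$ is an additive readout. One of them is nonzero, because the $r_y(u)$ span $\mathcal N$. □

### C.5 THE MULTIPLICATIVE CASE

**Lemma C.5.** *If $\kappa\ne0$ and $N>0$ on $\mathcal P$, then $N|_{\mathcal P}$ has exponential type with $n$ factors, and a nonzero additive readout exists.*

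*Proof.* Work in $\bar A$, and extend $N$ to its complexification. Define the *roots* $\lambda_i$ of $x$ by $N(t1-x)=\prod_{i=1}^n(t-\lambda_i)$. By (6), $T(x^k)=\sum_i\lambda_i^k$. Also,

$$N(1-tx)\sum_{k\ge0}t^kT(x^kv)=DN_{1-tx}(v),$$

and the right side has degree at most $n-1$ in $t$. The coefficient of $t^n$ on the left therefore vanishes for all $v$. This gives the Cayley–Hamilton identity

$$\prod_{i=1}^n(x-\lambda_i1)=0\quad\text{in }\bar A.\tag{8}$$

**Step 1: States Have Positive Roots.** Let $\mathcal C$ consist of the positive multiples of images of states. It contains $1$, is closed under sums and products, and satisfies $\mathcal C-\mathcal C=\bar A$. Moreover, $N>0$ on $\mathcal C$.

Let $x\in\mathcal C$, and let $q$ be a nonzero polynomial with nonnegative coefficients. Factoring $q$ over $\mathbb C$ gives

$$\prod_iq(\lambda_i)=N(q(x))>0.$$

Every number outside $(0,\infty)$ is a zero of some such $q$. For $0$, take $q(t)=t$. For a number of modulus $s>0$ and argument $\phi\in(0,2\pi)$, choose $k\ge1$ with $\cos k\phi\le0$ and take

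$$q(t)=t^{2k}-2s^k\cos(k\phi)\,t^k+s^{2k}.$$

Hence all roots of $x$ are positive.

**Step 2: Excluding Matrix Blocks.** Let $B$ be the unital subalgebra generated by two elements of $\mathcal C$. It is associative by (F2), and finite-dimensional by (8) and (F4). It is spanned by $B\cap\mathcal C$.

Let $\pi$ be an irreducible representation of $B\otimes\mathbb C$ on $\mathbb C^d$, and let $\mathcal K$ be the closure of $\pi(B\cap\mathcal C)$. Then $\mathcal K$ is a cone closed under sums and products. By Step 1, (8) and continuity of eigenvalues, its elements have nonnegative real eigenvalues.

By (F5), $\pi(B\cap\mathcal C)$ contains a complex basis of $M_d(\mathbb C)$. The discriminant cannot vanish on all positive combinations of a basis. So some matrix in $\pi(B\cap\mathcal C)$ has distinct positive eigenvalues. Its normalized powers converge to a rank-one projection $E=gh^\top\in\mathcal K$, with $h^\top g=1$.

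For $X,Y\in\mathcal K$, both $E+XEY$ and $XE+EY$ lie in $\mathcal K$. The second elementary symmetric function of the eigenvalues of $g_1h_1^\top+g_2h_2^\top$ is $\det(h_i^\top g_j)$. For these two matrices it equals $D$ and $-D$, where

$$D=h^\top YXg-(h^\top Yg)(h^\top Xg).$$

Both values are nonnegative, so $D=0$. By bilinearity, $X\mapsto h^\top Xg$ is a unital algebra homomorphism $M_d(\mathbb C)\to\mathbb C$. This forces $d=1$.

**Step 3: The Algebra Is Commutative.** By Step 2, all irreducible representations of $B\otimes\mathbb C$ are characters. They are positive on $B\cap\mathcal C$, hence real on $B$.

If $\lambda$ is a root of $a\in B$, then $N(a-\lambda1)=0$, so $a-\lambda1$ is not invertible in $B\otimes\mathbb C$. In a finite-dimensional algebra, it must then be singular in some irreducible representation. Thus $\lambda=\chi(a)$ for a character $\chi$. It follows that elements of $B$ have real roots, and commutators in $B$ have only zero roots.

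Every $a\in\bar A$ is a difference of two elements of $\mathcal C$, so it lies in such a $B$. Hence $T(a^2)=\sum_i\lambda_i^2\ge0$. By Cauchy–Schwarz and the definition of $\mathcal J$, equality implies $a=0$. Applying this to the commutator of two elements of $\mathcal C$ shows that $\bar A$ is commutative. It is therefore associative.

**Step 4: Factorization.** If $a$ is nilpotent, then $\sum_i\lambda_i^{2k}=0$ for large $k$, so its roots vanish and $a=0$. Each finitely generated unital subalgebra of $\bar A$ is thus finite-dimensional and reduced. By (8), its elements satisfy polynomials with real roots. It is therefore isomorphic to some $\mathbb R^s$.

For a nonzero idempotent $a$, we have $\sum_i\lambda_i^2(1-\lambda_i)^2=T((a-a^2)^2)=0$. So $T(a)=T(a^2)$ is a positive integer. Since $T(1)=n$, this gives $s\le n$. Hence $\bar A$ itself is some $\mathbb R^s$, and $T=\chi_1+\dots+\chi_n$ for characters $\chi_j$, listed with multiplicity. By (6), $N=\prod_j\chi_j$. By Step 1, each $\chi_j$ is positive on states.

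Since $r_y(u)r_{y'}(u')=0$ for $y\ne y'$, each $\chi_j$ vanishes on $r_y(Z)$ for all but at most one class $y_j$. Put $\psi_j(u)=\log\chi_j(1+r_{y_j}(u))$. This is an additive readout by Lemma C.3, and $\chi_j(P)=\mathbb E_{P_{y_j}}\exp\psi_j$. As $N$ is nonconstant on $\mathcal P$, some $\psi_j$ is nonzero. □

### C.6 PROOF OF STARVATION RIGIDITY (THEOREM 3.1) AND ITS COROLLARIES

Section C.1 proves (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Assume (ii).

**Step 1: The Form of $L$.** By Lemma C.1, $L$ is parallel. Apply Lemma C.2, followed by Lemma C.4 or C.5. When $\kappa\ne0$, replace $R$ by $1+\kappa R$ and adjust $\alpha$. Then $L=\alpha(R)$ with $R$ of one of the two types, $n\deg\alpha=\deg L\le b$, and a nonzero additive readout exists.

**Step 2: Monotonicity.** Put $\rho=R$ for cumulant type and $\rho=\log R$ for exponential type. Then $\rho(PQ)=\rho(P)+\rho(Q)$ and $L=\beta(\rho)$, where $\beta(s)$ is $\alpha(s)$ or $\alpha(\exp s)$. The function $\beta$ is analytic and nonconstant. It is strictly monotone near $+\infty$ and near $-\infty$.

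Since $R$ is a nonconstant polynomial, some state $Q$ of frequency at most $t$ has $q=\rho(Q)\ne0$. The interval $\rho(\mathcal P)$ is stable under adding $q$. On it, (ii) gives

$$\beta(s)<\beta(s')\ \Longrightarrow\ \beta(s+q)\le\beta(s'+q).$$

For almost every pair $(s,s')$, the differences $\beta(s'+kq)-\beta(s+kq)$ are nonzero for all integers $k\ge0$. Their sign is then independent of $k$. For large $k$ it equals $\sigma\operatorname{sign}(s'-s)$, where $\sigma\in\{\pm1\}$ does not depend on the pair. By continuity, $\sigma\beta$ is nondecreasing on $\rho(\mathcal P)$. By analyticity, it is strictly increasing. This proves (iii).

**Step 3: Existence.** Step 1 shows that a nonzero additive readout is necessary. Conversely, if $\psi$ is one, then $P\mapsto\mathbb E_{P_y}\psi$ is nonconstant and starvation-free. □

*Proof of Corollary 3.2.* The algebra $\mathcal N$ of Lemma C.4 is commutative, hence associative. Polarizing $a^{n+1}=0$ shows that all products of $n+1$ elements vanish. By (3), $\Psi_y=\log(1+r_y)$ is additive. In a basis $(a_i)$ of $\mathcal N$, write $\Psi_y=\sum_i\psi_{y,i}a_i$. Each $\psi_{y,i}$ is an additive readout, and finitely many are nonzero on any finite support. Substituting the $a_i$ into the formal cumulant series gives

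$$R(P)=\sum_y\sum_{k=1}^n\frac1{k!}\sum_{i_1,\dots,i_k}T(a_{i_1}\cdots a_{i_k})\operatorname{Cum}_{P_y}(\psi_{y,i_1},\dots,\psi_{y,i_k}).\qquad\square$$

*Proof of Corollary 3.3.* If $L$ is starvation-free, then $b=1$ forces $n=\deg\alpha=1$. Exponential type would involve only one class, so $L-L(1)$ is additive. Evaluating it at the states $1+d_y(u)$ shows that $\ell(o(u),y)-\ell(o(e),y)$ is an additive readout. The converse follows by taking expectations. □

### C.7 PROOF OF REVERSAL UNDER NONLINEAR HEADS (PROPOSITION 3.4)

By Lemma C.1, it suffices to show that no nonconstant $L$ is parallel. Suppose one is, and take the maps $r_y$ of Lemma C.3. Let $G\subset\mathbb R^m$ be the group of their common periods. If $o(z)=o(z')$, then (3) gives $r_y(z+u)=r_y(z'+u)$ for all $u$ and $y$. So $z-z'\in G$.

By the constant rank theorem, the level set of $o$ through $z_i$ contains a $C^1$ manifold $M_i\ni z_i$ with tangent space $\ker Do(z_i)$. The map $(u_1,\dots,u_k)\mapsto\sum_i(u_i-z_i)$ on $\prod_iM_i$ takes values in $G$, and it is a submersion at $(z_1,\dots,z_k)$. Hence $G$ contains a neighborhood of $0$, and $G=\mathbb R^m$. Then $r_y\equiv r_y(0)=0$ for every $y$, contradicting Lemma C.3. □

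### C.8 PROOF OF ORACLE PATH OR PERMANENT TRAPPING (PROPOSITION 4.1)

For (a), differentiate $L(PQ)=L(P)+L(Q)$ or $L(PQ)=L(P)L(Q)$. The trajectory identities follow from uniqueness for $C^1$ vector fields.

For (b), suppose that no such instance exists. Fix $Q$, and let $K(P)$ be either $L(PQ)$ or $L(QP)$.

**Step 1: Moving Atoms.** Write a state $P$ as labeled atoms $(y_i,u_i)$ with class-conditional masses $p_i>0$. Consider the subnetwork that reads the index $i$ and outputs $u_i+\theta h_i$. Define

$$l_P(y,u)=DL_P(d_y(u)),\qquad k_P(y,u)=DK_P(d_y(u)).$$

At $\theta=0$, the derivatives of $L$ and $K$ are $\langle g,h\rangle$ and $\langle g',h\rangle$, where $g_i=p_i\nabla l_P(y_i,u_i)$ and $g'_i=p_i\nabla k_P(y_i,u_i)$.

If $\langle g,h\rangle>0\ge\langle g',h\rangle$, this subnetwork is an instance of (b), since solutions of a scalar autonomous $C^1$ equation are monotone. No $h$ has this property. Therefore, whenever $g\ne0$, the vector $g'$ is a positive multiple of $g$.

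**Step 2: Parallelism.** By Step 1, $\nabla l_P$ and $\nabla k_P$ are linearly dependent as functions on the atoms of $P$. Give any two further labeled points a small mass, and let that mass tend to zero. This shows that all $2\times2$ minors vanish, so the two functions are linearly dependent on all of $\mathcal Y\times\mathbb R^m$. Both $l_P$ and $k_P$ vanish at $u=e$, so they are linearly dependent too. Since the $d_y(u)$ span $I$, the objective $L$ is parallel.

**Step 3: No Blackout.** Every state can be deformed to $1$ by moving its atoms. As $L$ is nonconstant, $g\ne0$ somewhere. There $g'\ne0$, so $K$ is nonconstant.

Lemmas C.2, C.4 and C.5 now show that $L$ is a polynomial in an objective of one of the two types. This contradicts the hypothesis of (b). Finally, a nonconstant objective of either type yields a nonzero additive readout by Theorem 3.1, which justifies the second sentence of (b). □

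### C.9 PROOF OF TWO STARVATION-FREE LOSSES (PROPOSITION 4.2)

$L_{\exp}$ has the form (2). For $L_{\rm var}$, let $\mathcal N$ have basis $a,a^2$ with $a^3=0$. Set $T(a)=T(a^2)=1$ and $r_y(z)=-yz\,a+\frac12z^2a^2$. Then (3) holds and (4) equals $L_{\rm var}$.

(a) Let $J_i=\nabla_{\theta_c}u_{c,i}$, and let $\bar J_y$ be its batch mean in class $y$. Differentiating the sample variance gives

$$\xi=\frac1{k-1}\sum_y\sum_{i:y_i=y}(u_{f,i}-\mathbb E_yu_f)(J_i-\bar J_y).$$

Given the causal inputs, the scalar factors are independent and centered. Hence $\xi$ has conditional mean zero and conditional second moment

$$\frac1{(k-1)^2}\sum_y\operatorname{Var}_y(u_f)\sum_{i:y_i=y}\|J_i-\bar J_y\|^2.$$

The inner sum has expectation $(k-1)\operatorname{tr}\operatorname{Cov}_y(\nabla_{\theta_c}u_c)$.

(b) Let $q_\pm$ be the class-conditional laws of the cue. By Cauchy–Schwarz,

$$L_{\exp}(Q)\ge\Big(\sum_s\sqrt{q_+(s)\,q_-(s)}\Big)^2=4p(1-p).\qquad\square$$
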